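# First-Order TaSIL Has the Optimal Horizon Exponent for Smooth Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor Series Imitation Learning (TaSIL) matches $p$ derivatives of an expert policy. For an expert whose stability gain is $s^{1/r}$, its guarantee requires $p+1>r$. We ask whether the higher derivatives must be *matched*, or need only *exist*. Suppose that the dynamics and policies have $k\ge2$ bounded derivatives, and that the expert is incrementally stable with Hölder exponent $1/r$. We show that, for every order $1\le p\le\infty$, the minimax number of demonstrations grows with the horizon as $T^{\alpha+o(1)}$, and that first-order TaSIL attains this rate. If $k\ge r$, then $\alpha=0$. If $k<r$, the rate is $\Theta(T^\alpha)$, where
$$\bigl(k^{1/(1-\alpha)}+1\bigr)^{1-\alpha}=\frac{kr-1}{r-1}.$$
The main step is a bound on the Lipschitz constants of the iterates of a smooth map whose iterates are uniformly Hölder.

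## 1 Introduction

A policy trained by imitation learning visits states that the expert never demonstrated, so its errors can compound [10]. Pfrommer, Zhang, Tu and Matni [8] address this with TaSIL, which fits the expert's first $p$ derivatives along the demonstrations. If the expert is incrementally input-to-state stable ($\delta$-ISS) with gain $\gamma(s)\lesssim s^{1/r}$, they obtain a horizon-free guarantee whenever $p+1>r$.

Their prescription is to match more derivatives for less robust experts. This is expensive, since the $p$-th derivative has of order $d^p$ entries in dimension $d$. Their MuJoCo experiments use only $p=1$, for which the theory is silent once $r\geq 2$.

Their theorem uses higher derivatives in two ways: it assumes that they are bounded, and it asks the learner to fit them. We separate these uses. When the dynamics are as smooth as the policies, boundedness determines the horizon exponent, and fitting derivatives beyond the Jacobian cannot improve it.

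**Contributions.** We prove three results, for the exponent $\alpha=\alpha(k,r)$ above.

1. If the iterates of a $C^k$ map are uniformly $1/r$-Hölder, their Lipschitz constants are at most $\exp(O(T^\alpha))$ for $k<r$, and at most $\exp(T^{o(1)})$ for $k\ge r$. The bounds are dimension-free, and the first is sharp.
2. First-order TaSIL therefore learns a $q$-parameter class from $O(qT^\alpha)$ demonstrations for $k<r$, and from $qT^{o(1)}$ demonstrations for $k\geq r$.
3. For $k<r$, every learner needs $\Omega(qT^\alpha)$ demonstrations. This holds even if it sees all derivatives of the expert and uses a randomized, history-dependent policy.

### 1.1 Related work

**Imitation learning.** The closest work is [8]. Tu et al. [12] handle weakly stable experts by constraining the learned closed loop to be stable, whereas our learner has no access to the dynamics. Simchowitz, Pfrommer and Jadbabaie [9] prove exponential compounding lower bounds for learners that see only actions. We borrow their idea of hiding the expert's feedback away from the demonstrations and pairing it with unknown dynamics. Zhang et al. [14] avoid compounding under exponential stability, through action chunking or noise injection. Exponential stability is the case $r=1$, where [8] already shows that Jacobians suffice.

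**Growth of derivatives.** Polterovich and Sodin [7] show that derivatives of iterates of a $C^2$ interval diffeomorphism grow either exponentially or at most quadratically. Borichev [4] finds stretched-exponential rates below $C^2$. Avila et al. [2] give an effective subexponential bound for area-preserving surface maps without hyperbolic periodic points. Our maps act in any dimension and need not be invertible. Testing a Hölder estimate at a scale where the linearization is accurate appears in Tikhomirov's work on shadowing [11]. Replacing a smooth map by polynomials over blocks of time is an idea from Yomdin's theory [13].

## 2 Problem formulation

Consider the system $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$ and $x_0=\xi\sim\mathcal D$. Write $x_t^\pi(\xi)$ for the state under a policy $\pi$. Write $x_t^{\pi_\star}(\xi;\Delta)$ for the state under the perturbed expert, $u_t=\pi_\star(x_t)+\Delta_t$. Norms are Euclidean or operator norms unless marked otherwise. Following [8], the *imitation gap* and the *$p$-TaSIL loss* are
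$$\Gamma_T(\xi;\pi)=\max_{t\le T}\|x_t^\pi(\xi)-x_t^{\pi_\star}(\xi)\|,$$
$$\ell_p(\xi;\pi)=\frac1{p+1}\sum_{j=0}^p\max_{t<T}\bigl\|\partial_x^j(\pi-\pi_\star)(x_t^{\pi_\star}(\xi))\bigr\|.$$

Fix an integer $k\ge2$ and real numbers $r,M\ge1$.

**Assumption 2.1 (Smoothness).** The expert belongs to a known class $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with $\Theta\subset[-1,1]^q$. The maps $f$ and $\pi_\theta$ are $C^k$, with derivatives of orders $1,\dots,k$ bounded by $M$. For $j=0,1$ and all $x,\theta,\theta'$,
$$\|\partial_x^j\pi_\theta(x)-\partial_x^j\pi_{\theta'}(x)\|\le M\|\theta-\theta'\|_\infty.$$

**Assumption 2.2 (Hölder $\delta$-ISS).** There are a class $\mathcal{KL}$ function $\beta$ and a class $\mathcal K$ function $\gamma$ such that, for all $\xi,\xi'\in\mathbb R^d$, all $\Delta$ and all $t$,
$$\|x_t^{\pi_\star}(\xi;\Delta)-x_t^{\pi_\star}(\xi')\|\le\beta(\|\xi-\xi'\|,t)+\gamma\bigl(\max_{v<t}\|\Delta_v\|\bigr).$$
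Moreover, $\beta(s,t)\le Ms^{1/r}$ and $\gamma(s)\le Ms^{1/r}$ for $0\le s\le1$.

These assumptions are stronger than those of [8]. We require smooth dynamics, take stability to be global as in [1], and bound $\beta$ as well as $\gamma$. Our upper bounds use stability only through the following consequence for the closed loop $F(x)=f(x,\pi_\star(x))$:
$$\|F^t(x)-F^t(x')\|\le M\|x-x'\|^{1/r}\qquad\text{for all }t\text{ and }\|x-x'\|\le1. \tag{1}$$

An *order-$p$ learner* receives $n$ independent expert trajectories of length $T$. At each visited state it also sees the derivatives of $\pi_\star$ of orders $0,\dots,p$, insofar as they exist. It knows $\Pi$ but not $f$, and it may output any randomized, history-dependent policy.

Let $n_p(T,q,\varepsilon,\delta)$ be the least $n\ge1$ such that every class $\Pi$ admits an order-$p$ learner with $\mathbb P(\Gamma_T>\varepsilon)\le\delta$ on all instances $(f,\pi_\star,\mathcal D)$ satisfying the assumptions. The probability is over the data, the learner and a fresh initial state.

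Section 3 treats a single trajectory, and Section 4 determines the sample complexity. Proofs are in the appendices. Positive constants $c,C$ may change from line to line and depend only on $k,r,M$.

## 3 Bounding the imitation gap with first derivatives

For $r>k$, define $\alpha\in(0,1)$ by
$$\max_{0\le z\le1}\bigl[kz^\alpha+(1-z)^\alpha\bigr]=\nu,\qquad \nu:=\frac{kr-1}{r-1}. \tag{2}$$
By Hölder's inequality, the maximum equals $(k^{1/(1-\alpha)}+1)^{1-\alpha}$. This decreases strictly from $k+1$ to $k$ as $\alpha$ goes from $0$ to $1$. Since $k<\nu<k+1$, the solution exists and is unique. For example, $\alpha(2,3)\approx0.30$, $\alpha(2,4)\approx0.42$ and $\alpha(3,4)\approx0.16$.

For $r\le k$, put $\alpha=0$. With $B=2\log(8(k-1))$, set
$$H(t)=\begin{cases}t^\alpha,&r>k,\\ \exp(B\sqrt{\log t}),&r\le k.\end{cases}$$

### Upper bounds

Our main technical result converts the Hölder bound (1) into a Lipschitz bound.

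**Theorem 3.1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be $C^k$, with derivatives of orders $1,\dots,k$ bounded by $M$. If (1) holds, then $\operatorname{Lip}(F^t)\le e^{CH(t)}$ for all $t\ge1$.*

To see informally where (2) comes from, write $\Lambda_t$ for the Lipschitz constant. A perturbation of size $R$ has linear response $\Lambda_tR$. This violates (1) once $R\gg\Lambda_t^{-r/(r-1)}$, so the response must saturate by that scale.

The proof shows that the Taylor terms of degree below $k$ act like a polynomial of low degree, which cannot cause this saturation. The order-$k$ remainder at time $v$ contributes at most about $\Lambda_{t-v}(\Lambda_vR)^k$. Saturation thus requires $\Lambda_v^k\Lambda_{t-v}\gtrsim\Lambda_t^\nu$ for some $v$. Substituting $\log\Lambda_t=t^\alpha$ gives (2) in the borderline case.

Theorem 3.1 supplies a linear gain over a finite horizon. The argument for linear gains in [8, Appendix A] then gives a guarantee for every $r$.

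**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, there is $C$ such that, with $K=e^{CH(T)}$, every $\pi\in\Pi$ and every $\xi$ satisfy*
$$\ell_1(\xi;\pi)\le\frac1{16MK^2}\quad\Longrightarrow\quad\Gamma_T(\xi;\pi)\le4K\,\ell_1(\xi;\pi).$$

### Sharpness

For $r>k$, both theorems are sharp up to the constant in the exponent, and higher-order losses do no better.

**Theorem 3.3.** *Let $r>k$. There are $M_0,T_0,c>0$, depending only on $k$ and $r$, such that the following holds for every $T\ge T_0$. Some $C^\infty$ instance with $d=2$ and $m=1$ satisfies both assumptions with $M=M_0$, and has*
$$\max_{t\le T}\operatorname{Lip}(F^t)\ge e^{cT^\alpha}.$$
*In this instance, some $\pi\in\Pi$ and $\xi$ satisfy $\ell_p(\xi;\pi)\le e^{-cT^\alpha}$ for every $p$, while $\Gamma_T(\xi;\pi)\ge c$.*

## 4 Generalization bounds and minimax optimality

*First-order TaSIL* returns a minimizer $\hat\pi\in\Pi$ of $\sum_{i=1}^n\ell_1(\xi_i;\pi)$. It needs no knowledge of $k$, $r$ or $f$. We combine Theorem 3.2 with the standard covering argument for realizable learning [3, 6].

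**Theorem 4.1 (Upper bound).** *Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1)$. First-order TaSIL satisfies $\mathbb P(\Gamma_T(\xi;\hat\pi)>\varepsilon)\le\delta$ whenever*
$$n\ge\frac C\delta\Bigl(qH(T)+q\log\frac1\varepsilon+\log\frac1\delta\Bigr).$$

**Theorem 4.2 (Lower bound).** *Let $r>k$. There are $M_0,T_0,c>0$, depending only on $k$ and $r$, such that for $M\ge M_0$, $T\ge T_0$, $q\ge2$, $\varepsilon<c$ and $\delta\le1/5$,*
$$n_\infty(T,q,\varepsilon,\delta)\ge c\,\frac{qT^\alpha}\delta .$$

Since $1\le n_\infty\le n_p\le n_1$, these bounds determine the exponent for every positive order.

**Corollary 4.3.** *Fix $k$, $r$ and $q\ge2$, a sufficiently large $M$, and sufficiently small $\varepsilon,\delta>0$. For every $1\le p\le\infty$,*
$$\lim_{T\to\infty}\frac{\log n_p(T,q,\varepsilon,\delta)}{\log T}=\alpha(k,r).$$
*If $r>k$, then $n_p=\Theta(qT^\alpha)$, with constants independent of $p$, $q$ and $T$.*

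Thus higher derivatives save at most a constant factor when $k<r$, and at most a factor $T^{o(1)}$ when $k\ge r$. This is consistent with the horizon-free guarantee of [8]. That guarantee needs a uniform Taylor remainder bound of order $p+1>r$, which Assumption 2.1 provides only when $k>r$. If the policies are smoother than the dynamics, it can still improve on ours.

## 5 Conclusion

For smooth systems with Hölder-stable experts, the minimax horizon exponent depends on smoothness and stability, and is the same for all Taylor orders $p\ge1$.

Two questions remain. For $k\ge r>2$, we do not know whether the factor $\exp(O(\sqrt{\log T}))$ is necessary for first-order learners. Also, our hard instances keep time with a contracting coordinate whose initial value is as large as $2^T$. The assumptions allow this, and the upper bounds do not depend on the size of the states, but the exponent may be smaller on a fixed bounded state space.

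## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

If $r<k$, then (1) also holds with $r$ replaced by $k$. We may therefore assume $r\ge k$. Put $\kappa=1/(r-1)\le1$, so that $\nu=1+(k-1)(1+\kappa)$. We first construct the majorant used in the induction.

**Lemma A.1.** *There are sequences $(G(t))_{t\ge0}$ and $(S(t))_{t\ge1}$, integers $1\le L_t\le t$, and constants $c_0,t_0>0$ with the following properties. Both $G$ and $G-S$ are nondecreasing, $G(0)=0$, and $1\le G(t)\le2H(t)$ for $t\ge1$. Moreover:*

- *(a) $kG(v)+G(w)\le\nu G(t)-S(t)$ for integers $v,w\ge0$ with $v+w=t-1$.*
- *(b) $c_0(\lceil t/L_t\rceil+\log t)\le S(t)\le\kappa G(t)/8$ for $t\ge1$.*
- *(c) $G(L_t)\le\kappa G(t)/8$ for $t\ge t_0$.*

*Proof.* Suppose first that $r>k$. For small constants $c_1,\eta>0$, take
$$G(t)=2t^\alpha-t^{\alpha/2},\qquad S(t)=c_1t^{\alpha/2},\qquad L_t=\lceil\eta t\rceil.$$
Monotonicity, (b) and (c) follow directly, using $t^\alpha\le G(t)\le2t^\alpha$. For (a), put $z=v/t$ and $g_a(z)=kz^a+(1-z)^a$. Since $g_\alpha\le\nu$,
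$$\begin{aligned}\nu G(t)-kG(v)-G(t-v)&=2(\nu-g_\alpha(z))t^\alpha+(g_{\alpha/2}(z)-\nu)t^{\alpha/2}\\&\ge\bigl[(\nu-g_\alpha(z))+(g_{\alpha/2}(z)-g_\alpha(z))\bigr]t^{\alpha/2}.\end{aligned}$$
Both terms in the bracket are continuous and nonnegative on $[0,1]$. The first is positive at the endpoints, and the second is positive in the interior. Hence the bracket is at least $c_1$ when $c_1$ is small. As $G(w)\le G(t-v)$, this proves (a).

Now suppose that $r=k$, so that $\nu=k+1$. For $t\ge1$, take
$$G(t)=e^{B\sqrt{\log t}},\qquad S(t)=\tfrac\kappa8e^{\sqrt{\log t}},\qquad L_t=\max\{1,\lfloor te^{-\sqrt{\log t}}\rfloor\}.$$
Monotonicity and (b) are immediate. For $t\ge3$ we have $\sqrt{\log L_t}\le\sqrt{\log t}-\frac12$. Since $e^{-B/2}=\kappa/8$, this gives (c).

For (a), note that $\nu G(t)-kG(v)-G(w)\ge G(t)-G(\min\{v,w\})$. If the minimum is $0$, this is at least $S(t)$. Otherwise $t\ge3$, and it is at least
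$$G(t)-G(t/2)\ge G(t)\bigl(1-e^{-1/\sqrt{\log t}}\bigr)\ge\frac{G(t)}{2\sqrt{\log t}}\ge S(t).\qquad\square$$

For a constant $A$ to be chosen, define
$$\Lambda_t=e^{AG(t)},\qquad Z_t=e^{AS(t)/k},\qquad R_t=Z_t\Lambda_t^{-1-\kappa}.$$
Put $D=\lceil4k/\kappa\rceil$ and $M_1=2^{k+4}M$. By (b), we can choose $A$ so large that $M^t\le\Lambda_t$ for $t<t_0$, and
$$\bigl(2M_1tD^{\lceil t/L_t\rceil}\bigr)^2\le Z_t\le\Lambda_t^{\kappa/8}\qquad\text{for all }t\ge1. \tag{3}$$
We have $R_t\le1$. Also $R_t$ is nonincreasing, because $G$ and $G-S$ are nondecreasing. If $0\le v<i$ and $0<R\le R_i$, then (a) gives
$$\Lambda_{i-1-v}(\Lambda_vR)^k\le\Lambda_iR\,(\Lambda_i^{1+\kappa}R)^{k-1}Z_i^{-k}\le\frac{\Lambda_iR}{Z_i}. \tag{4}$$

We prove $\operatorname{Lip}(F^t)\le\Lambda_t$ by induction. It holds for $t<t_0$. Fix $t\ge t_0$ and assume it at all smaller times. Write $R=R_t$ and $L=L_t$, and note that $L<t$ by (c). Fix an orbit $x_v=F^v(x_0)$ and a unit vector $\mathbf e$. We must show that $\|\partial F^t(x_0)\mathbf e\|\le\Lambda_t$.

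Let $F_v(z)=F(x_v+z)-x_{v+1}$, and let $P_v$ be its Taylor polynomial of degree $k-1$ at $0$. Then $\|F_v(z)-P_v(z)\|\le M\|z\|^k$.

**Step 1: reducing the degree on a block.** For $i\le L$, let $Q_{s,i}=P_{s+i-1}\circ\dots\circ P_s$, regarded as a map on $\mathbb C^d$. Complexification preserves the norm of a linear map. It multiplies the norm of a $j$-linear map by at most $2^j$. Hence the nonlinear part of $P_v(z)$ has norm at most $5M\|z\|^2$ for complex $\|z\|\le1$.

Put $\varrho=1/(20ML\Lambda_L^2)$. Every product of at most $L$ consecutive Jacobians along the orbit has norm at most $\Lambda_L$. Variation of constants and induction on $i$ therefore give, for complex $\|z\|\le\varrho$,
$$\|Q_{s,i}(z)\|\le\Lambda_L\varrho+L\Lambda_L\cdot5M(2\Lambda_L\varrho)^2=2\Lambda_L\varrho\le1.$$
By Cauchy's estimate on complex lines, the homogeneous part of degree $j$ of $Q_{s,i}(z)$ has norm at most $(\|z\|/\varrho)^j$. Let $\widetilde Q_{s,i}$ be the truncation of $Q_{s,i}$ to degree $D$. Summing the tail,
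$$\|Q_{s,i}(z)-\widetilde Q_{s,i}(z)\|\le(\|z\|/\varrho)^D\qquad\text{for }\|z\|\le\varrho/2.$$
If $\|z\|\le2\Lambda_tR$, then (c) and (3) give
$$\|z\|/\varrho\le40Mt\,\Lambda_L^2Z_t\Lambda_t^{-\kappa}\le\Lambda_t^{-\kappa/2}\le\tfrac12.$$
Since $\Lambda_t^{-\kappa D/2}\le\Lambda_t^{-2k}\le R^k$, we conclude that
$$\|Q_{s,i}(z)-\widetilde Q_{s,i}(z)\|\le R^k\qquad\text{for }\|z\|\le2\Lambda_tR. \tag{5}$$

**Step 2: a polynomial approximation of the perturbed orbit.** Divide the $t$ steps into $\lceil t/L\rceil$ blocks of length at most $L$. Define polynomial curves $y_v(\lambda)$, starting from $y_0=\lambda\mathbf e$. On a block from time $s$ to time $s'$, set
$$y_{s+i}=Q_{s,i}(y_s)\quad(0<i<s'-s),\qquad y_{s'}=\widetilde Q_{s,s'-s}(y_s).$$
Then $\deg y_t\le D^{\lceil t/L\rceil}$. All these maps fix $0$, and truncation preserves linear parts, so $y_t'(0)=\partial F^t(x_0)\mathbf e$.

Let $z_i(\lambda)=F^i(x_0+\lambda\mathbf e)-x_i$. We claim that, for real $|\lambda|\le R$ and $1\le i\le t$,
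$$\|y_i-z_i\|\le iM_1\Lambda_iR/Z_i. \tag{6}$$
Suppose this holds at all positive times before $i$. For $v<i$ we have $\|z_v\|\le\Lambda_vR$, and so $\|y_v\|\le2\Lambda_vR$ by (3). The Taylor bound, together with (5) at the end of a block, gives
$$\|y_{v+1}-F_v(y_v)\|\le M(2\Lambda_vR)^k+R^k\le M_1(\Lambda_vR)^k.$$
Now telescope, propagating each of these errors by the true dynamics:
$$\|y_i-z_i\|\le\sum_{v<i}\operatorname{Lip}(F^{i-1-v})\,M_1(\Lambda_vR)^k.$$
Only iterates of order less than $t$ occur. The induction hypothesis and (4) therefore give (6).

**Step 3: Bernstein's inequality.** Since $(1+\kappa)(1-1/r)=1$ and $r\ge2$, (1) gives
$$\|z_t\|\le MR^{1/r}=M\Lambda_tR\,Z_t^{-(1-1/r)}\le M\Lambda_tR\,Z_t^{-1/2}.$$
With (6), this yields $\|y_t\|\le2M_1t\Lambda_tR\,Z_t^{-1/2}$ on $[-R,R]$.

Bernstein's inequality [5] states that a real polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le(N/R)\max_{[-R,R]}|P|$. Apply it to the inner product of $y_t$ with any unit vector. By (3),
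$$\|\partial F^t(x_0)\mathbf e\|\le D^{\lceil t/L\rceil}\cdot2M_1t\Lambda_tZ_t^{-1/2}\le\Lambda_t.$$
This closes the induction. Finally, $\Lambda_t\le e^{2AH(t)}$. $\square$

### A.2 Proof of Theorem 3.2

By the chain rule, $F$ satisfies the hypotheses of Theorem 3.1 with a constant depending only on $k$ and $M$. Since $\log T\le CH(T)$, we can take $K=e^{CH(T)}\ge MT\max_{0\le t<T}\operatorname{Lip}(F^t)$.

Put $\eta=2\ell_1(\xi;\pi)\le1/(8MK^2)$ and $s_t=\|x_t^\pi-x_t^{\pi_\star}\|$. Suppose that $s_v\le2K\eta$ for all $v<t$. Taylor's theorem gives
$$\|(\pi-\pi_\star)(x_v^\pi)\|\le\eta+\eta s_v+Ms_v^2\le2\eta.$$
Hence $\|x_{v+1}^\pi-F(x_v^\pi)\|\le2M\eta$. Telescoping gives
$$s_t\le\sum_{v<t}\operatorname{Lip}(F^{t-1-v})\,2M\eta\le2K\eta.$$
As $s_0=0$, the theorem follows by induction. $\square$

### A.3 The hard instances and proof of Theorem 3.3

In this subsection $r>k$, and constants depend only on $k$ and $r$.

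**A recursive amplifier.** Fix an odd $C^\infty$ function $\phi$ with $0\le\phi'\le1$, $\phi(y)=y$ on $[-1,1]$, and $\phi'=0$ outside $[-2,2]$. Then $|\phi|\le2$. The *gate* $(b,\rho)$ is the map $y\mapsto b\phi(y/\rho)$.

Since $\nu>k$, the maximum in (2) is attained in the interior. Hence there are $a_1,a_2\in(0,1)$ with
$$a_1^{1/\alpha}+a_2^{1/\alpha}=1,\qquad ka_1+a_2=\nu.$$
Put $a=\min\{a_1,a_2\}$. For $h\ge a$, define a list of gates $W_h$, applied from first to last.

- If $h\le1$, then $W_h$ is the single gate $(e^{-h},e^{-rh})$.
- If $h>1$, then $W_h$ consists of $W_{a_1h}$, a central gate $(\rho^k,\rho)$, and $W_{a_2h}$, where $\rho=e^{((r-1)a_1-r)h}<1$.

The identity $ka_1+a_2=\nu$ gives
$$\rho^ke^{(r-1)a_2h}=e^{-h},\qquad e^{(r-1)a_1h}\rho^{k-1}e^{(r-1)a_2h}=e^{(r-1)h}. \tag{7}$$
Every gate has derivatives of orders $0,\dots,k$ bounded by a constant. For central gates this is because $\rho^{k-j}\le1$ when $j\le k$. Let $N(h)$ be the length of the list, and write $W_h$ also for its composition.

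**Lemma A.2.** *For $h\ge a$:*

- *(a) $N(h)+1\le2(h/a)^{1/\alpha}$.*
- *(b) $W_h(y)=e^{(r-1)h}y$ for $|y|\le e^{-rh}$, and $|W_h(y)|\ge e^{-h}$ for $|y|\ge e^{-rh}$.*
- *(c) Let $V$ be the composition of a run of $i\ge1$ consecutive gates of $W_h$, each multiplied by a weight in $[0,1]$. For some $h'\in[a(i/2)^\alpha,h]$, we have $\operatorname{Lip}(V)\le e^{(r-1)h'}$ and $|V|\le2e^{-h'}$.*

*Proof.* All claims hold for $h\le1$. We induct on the depth of the recursion. Part (a) follows from $N(h)+1=(N(a_1h)+1)+(N(a_2h)+1)$.

For (b), let $|y|\le e^{-rh}$. This lies in the linear range of $W_{a_1h}$, whose output is then at most $\rho$ in absolute value. So the central gate acts linearly. By (7), its output is at most $\rho^k\le e^{-ra_2h}$, which lies in the linear range of $W_{a_2h}$. The total slope is given by (7). The second claim follows because $W_h$ is odd and nondecreasing.

For (c), a run that avoids the central gate lies in one sublist, and induction applies. Otherwise, its parts before and after that gate have Lipschitz constants at most $e^{(r-1)a_1h}$ and $e^{(r-1)a_2h}$. This also holds for empty parts, and both parts fix $0$. The central gate has Lipschitz constant at most $\rho^{k-1}$ and is bounded by $2\rho^k$. By (7) and (a), we may take $h'=h$. $\square$

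Since $\min\{e^{(r-1)h'}s,\,4e^{-h'}\}\le4s^{1/r}$, every weighted run of length $i$ satisfies
$$|V(y)-V(y')|\le4|y-y'|^{1/r},\qquad|V|\le2e^{-ci^\alpha}. \tag{8}$$

**The closed loop.** Fix $\mu\in(1,r/k)$ and put $h_j=\mu^jh_0$. Since $r-k\mu>0$, we can choose $h_0\ge2$ so that
$$2^{-2j-2}e^{-kh_j}\ge e^{-rh_{j-1}}\qquad\text{for all }j\ge1. \tag{9}$$
*Stage $j$* consists of an *input step* $(y,\Delta)\mapsto\phi(\Delta)$, followed by the gates of $W_{h_j}$, which ignore $\Delta$. Concatenate stages $J,J-1,\dots,0$ to obtain maps $g_t(y,\Delta)$ for $0\le t<T'$.

Take $J$ maximal subject to $T'\le T$. This is possible for $T\ge T_0:=N(h_0)+1$. By Lemma A.2(a) and maximality, $T\le Ch_{J+1}^{1/\alpha}$, so
$$h_J\ge cT^\alpha. \tag{10}$$

To make the system time-invariant, fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(3/4,3/2)$ and equals $1$ near $1$. The functions $\chi_t(\tau)=\chi(2^{t-T'}\tau)$, for $0\le t<T'$, have disjoint supports. Their derivatives up to order $k$ are uniformly bounded. For $x=(\tau,y)$, define
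$$\Phi(x,\Delta)=\Bigl(\tau/2,\ \sum_{t<T'}\chi_t(\tau)g_t(y,\Delta)\Bigr).$$
Starting from $\tau=2^{T'}$, this applies $g_0,g_1,\dots$ in order.

**Lemma A.3.** *The closed loop $x_{t+1}=\Phi(x_t,\Delta_t)$ satisfies Assumption 2.2, with $\beta$, $\gamma$ and $M$ independent of $T$.*

*Proof.* From any initial $\tau$, each step applies to $y$ either the zero map or some $g_t$ with a weight in $(0,1]$. Call zero maps and input steps *resets*. The output of a reset does not depend on $y$, and is at most $|\Delta|$ in absolute value. Since $\chi_{t+1}(\tau/2)=\chi_t(\tau)$, consecutive steps without a reset form a weighted run in a single amplifier.

First compare a perturbed and an unperturbed trajectory from the same state, and let $s=\max_{v<t}|\Delta_v|$. They agree until the first reset. Just after the last reset before time $t$, they differ by at most $\min\{s,2\}$. By (8), they differ at time $t$ by at most $\gamma(s):=4s^{1/r}$.

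Now set $\Delta=0$, and let $Y_t(\tau,y)$ be the second coordinate after $t\ge1$ steps. The map $Y_t(\tau,\cdot)$ is either zero or a weighted run, so it satisfies (8) with $i=t$.

To compare initial clocks $\tau$ and $\tau'$, use the clock $\tau'$ for the first $j$ steps and the clock $\tau$ afterwards. Increasing $j$ by one changes only step $j$, whose output moves by at most $\min\{4,C2^{-j}|\tau-\tau'|\}$. By (8), the final output moves by at most $4(C2^{-j}|\tau-\tau'|)^{1/r}$. Summing over $j$ gives
$$|Y_t(\tau,y)-Y_t(\tau',y)|\le C|\tau-\tau'|^{1/r}.$$
Thus unperturbed trajectories that start at distance $s$ are, at time $t$, within
$$\beta(s,t):=2^{-t}s+\min\{Cs^{1/r},\,4e^{-ct^\alpha}\}.$$
This function is of class $\mathcal{KL}$. The triangle inequality completes the proof. $\square$

**The policy class.** Let $q\ge2$ and $\Theta=[-1,1]^q$. Fix a smooth $1$-periodic $\omega:\mathbb R\to[0,1]$ that equals $0$ on $[0,1/12]$ and $1$ on $[1/4,1/3]$. The functions $\omega_l(\vartheta)=\omega(4^{l-1}\vartheta)$ read off digits: if $\vartheta=\sum_{l\ge1}b_l4^{-l}$ with $b_l\in\{0,1\}$, then $\omega_l(\vartheta)=b_l$.

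Put $E=\lfloor h_J/2\rfloor$ and $I=(q-1)E$. Let $\zeta_1(\theta),\dots,\zeta_I(\theta)$ enumerate the values $\omega_l(\theta_i)$ for $i\le q-1$ and $l\le E$. For $1\le j\le J$, put
$$\sigma_j(\theta)=\sum_{l=1}^{2j+1}2^{-l}\omega_{j^2+l}(\theta_q),$$
and let $t_j$ be the time of the input step that opens stage $j-1$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $[-1/4,1/4]$ and $1$ outside $(-1/2,1/2)$. Define
$$\pi_\theta(\tau,y)=2e^{-rh_J}\chi_0(\tau)\sum_{i=1}^I\zeta_i(\theta)\bigl(1-\psi(y-i)\bigr)+\sum_{j=1}^J\sigma_j(\theta)e^{-kh_j}\chi_{t_j}(\tau)\psi(e^{h_j}y),$$
$$f_\theta(x,u)=\Phi(x,u-\pi_\theta(x)).$$

At each point, at most one summand of $\pi_\theta$ is nonzero. Hence the derivatives of $\pi_\theta$ and $f_\theta$ of orders $1,\dots,k$ are bounded by a constant. The Lipschitz constants of $\pi_\theta$ and $\partial_x\pi_\theta$ in $\theta$ are at most
$$C\,4^Ee^{-rh_J}+C\sup_{j\ge1}4^{(j+1)^2}e^{-(k-1)h_j}.$$
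This is bounded, since $E\le h_J/2$ and $h_j$ grows geometrically. The closed loop of $(f_\theta,\pi_\theta)$ is $\Phi$. So every such pair satisfies both assumptions with a constant $M_0(k,r)$.

From $\xi=(2^{T'},i)$, the expert trajectory has $y_t=0$ for all $t\ge1$. The next lemma shows when a learner leaves it.

**Lemma A.4.** *Suppose that the inputs of a trajectory of $f_\theta$ from $\xi=(2^{T'},i)$ satisfy*
$$|u_0-\pi_\theta(\xi)|\ge e^{-rh_J},\qquad|e^{kh_j}u_{t_j}-\sigma_j(\theta)|\ge2^{-2j-2}\quad(1\le j\le J).$$
*Then $|y_{T'}|\ge e^{-h_0}$, whatever the other inputs are.*

*Proof.* By the first condition and Lemma A.2(b), stage $J$ ends with $|y|\ge e^{-h_J}$. Suppose that stage $j\ge1$ ends with $|y|\ge e^{-h_j}$. The expert's action at that state is $\sigma_je^{-kh_j}$. By the second condition and (9), the next input step outputs a value of magnitude at least $e^{-rh_{j-1}}$. By Lemma A.2(b), stage $j-1$ ends with $|y|\ge e^{-h_{j-1}}$. $\square$

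*Proof of Theorem 3.3.* Lemma A.2(b) gives $\operatorname{Lip}(F^{N(h_J)})\ge e^{(r-1)h_J}$. Let the expert have $\theta=(1/3,\dots,1/3)$, so that all digits equal $1$ and every $\sigma_j\ge1/2$. Take $\pi=\pi_0\equiv0$ and $\xi=(2^{T'},1)$.

The expert equals $2e^{-rh_J}$ near $\xi$, and it vanishes near every later state of its trajectory. Hence $\ell_p(\xi;\pi)\le2e^{-rh_J}\le e^{-h_J}$ for every $p$. Lemma A.4 gives $\Gamma_T(\xi;\pi)\ge e^{-h_0}$. Now apply (10). $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Take $K$ from Theorem 3.2 and put $\eta=\varepsilon/(16MK^2)$. Then $\ell_1(\xi;\pi)\le\eta$ implies $\Gamma_T(\xi;\pi)\le\varepsilon$.

The map $\theta\mapsto\ell_1(\xi;\pi_\theta)$ is $M$-Lipschitz in the supremum norm. Choose an $\eta/(2M)$-net in $\Theta$ with at most $(1+4M/\eta)^q$ points. Call a net point $\theta$ *bad* if $\mathbb P_\xi(\ell_1(\xi;\pi_\theta)>\eta/2)>\delta/2$. The probability that some bad point has loss at most $\eta/2$ on all $n$ demonstrations is at most
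$$(1+4M/\eta)^qe^{-n\delta/2}.$$
Under the stated condition on $n$, this is at most $\delta/2$.

Since $\pi_\star\in\Pi$, the minimizer $\hat\pi$ has zero loss on every demonstration. Its nearest net point has loss at most $\eta/2$ on all of them. Outside the event above, that point is not bad, and so $\mathbb P_\xi(\ell_1(\xi;\hat\pi)>\eta)\le\delta/2$. The total failure probability is at most $\delta$. $\square$

### B.2 Proof of Theorem 4.2

Use the instances $(f_\theta,\pi_\theta)$ of Appendix A.3. Draw each coordinate of $\theta$ as $\sum_{l\ge1}b_l4^{-l}$, with all digits independent fair bits. The variables $\zeta_i$ and $\sigma_j$ use disjoint sets of digits, so they are independent. Each $\zeta_i$ is a fair bit. Each $\sigma_j$ is uniform on $2^{2j+1}$ points with spacing $2^{-2j-1}$.

Let $\mathcal D$ be the law of $(2^{T'},i)$, where $i=0$ with probability $1-5\delta$, and otherwise $i$ is uniform on $\{1,\dots,I\}$. The expert is constant near the initial state and vanishes near all later demonstrated states. Even with all derivatives, a demonstration therefore reveals only its index $i$ and, if $i\ne0$, the bit $\zeta_i$.

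Let $n\le I/(10\delta)$ and fix any learner. Let $U$ be the event that the test index $i$ is nonzero and absent from the data. Then
$$\mathbb P(U)=5\delta(1-5\delta/I)^n\ge5\delta/2.$$
Given $U$, the expert's first action is $0$ or $2e^{-rh_J}$ with equal probability, independently of $u_0$. So the first condition of Lemma A.4 holds with conditional probability at least $1/2$. Let $U'$ be the event that both $U$ and this condition hold.

During the test rollout, $\sigma_j$ affects nothing until after $u_{t_j}$ has been chosen. It is therefore independent of the pair $(\mathbf 1_{U'},u_{t_j})$. An open interval of length $2^{-2j-1}$ contains at most one of its possible values, so
$$\mathbb P\bigl(|e^{kh_j}u_{t_j}-\sigma_j|<2^{-2j-2}\,\big|\,U'\bigr)\le2^{-2j-1}.$$
These probabilities sum to at most $1/6$. By Lemma A.4,
$$\mathbb P(\Gamma_T\ge e^{-h_0})\ge\frac{5\delta}2\cdot\frac12\cdot\frac56>\delta.$$
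This is an average over $\theta$, so the learner fails with probability greater than $\delta$ on some fixed instance. For $\varepsilon<e^{-h_0}$, (10) now gives
$$n_\infty>\frac{(q-1)\lfloor h_J/2\rfloor}{10\delta}\ge c\,\frac{qT^\alpha}\delta.\qquad\square$$
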